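\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,geometry,algorithm,algpseudocode,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem*{standingassumption}{Standing Assumption}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb R}
\newcommand{\ball}{\mathbb B}

\title{Newton Methods for Smooth Lexicographic Optimization under Quadratic Growth:
$m$ Levels Cost $2^{\Theta(\sqrt m)}$ Evaluations per Step}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Simple bilevel optimization is the two-level case of lexicographic optimization, in which each of $m$ objectives is minimized over the solutions of the preceding levels. We determine how the cost of local quadratic convergence grows with $m$. The objectives are $C^\infty$ and may be nonconvex, each has quadratic growth on the solution set of the preceding level, and solutions need not be isolated. Nesting the optimality conditions multiplies the number of unknowns by $2^{m-1}$. We construct a penalty Newton method that converges locally $R$-quadratically and, in exact arithmetic, uses $2^{O(\sqrt m)}$ evaluations of gradients and Hessians per iteration, in any dimension. The order of the exponent is optimal: in the worst case, a deterministic method using derivatives of fixed order needs $2^{\Omega(\sqrt m)}$ evaluations per iteration to attain this rate. This holds even if the method has unlimited memory, the first objective is analytic, and all the others are linear. With inexact evaluations, the number of evaluations times the digits in each must exceed the digits of the answer by a factor $2^m/\mathrm{poly}(m)$. For convex objectives, $O(m)$ evaluations per iteration suffice after a start-up phase.
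\end{abstract}

\section{Introduction}

Many decision problems rank their objectives instead of weighting them. Examples include the selection of one model among those that fit a data set, the control of robots with prioritized tasks \cite{escande,pfeiffer}, and games whose players have ordered preferences \cite{lee}. Given an open set $U\subset\R^n$ and functions $f_1,\dots,f_m$ on $U$, the lexicographic problem is
\begin{equation}\label{lex}
\text{find }x\in X_m,\qquad\text{where}\quad X_0:=U,\quad X_j:=\mathop{\arg\min}_{x\in X_{j-1}}f_j(x).
\end{equation}
The case $m=2$ is simple bilevel optimization.

Most methods for $m=2$ are of first order; see \cite{solodov,beck,zhang} and their references. Many of them minimize $f_1+\sigma f_2$ while driving $\sigma$ to zero, a selection principle studied in \cite{attouch} and, for longer hierarchies, in \cite{cabot}. Newton-type methods for bilevel problems with nonunique lower-level solutions are recent. Dong et al.\ \cite{dong} obtain sublinear complexity bounds for stationarity. Bai, Mordukhovich, Zeng and Zhang \cite{bai} prove local superlinear convergence, up to $R$-quadratic, of a proximal Newton method with a vanishing penalty parameter. They treat convex simple bilevel problems with lower-level objective $h(Ax)+g(x)$, where $h$ is strictly convex. Their regularity hypotheses amount to quadratic growth at both levels.

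The result of \cite{bai} shows that a second level need not slow Newton's method down. We ask what happens under the same growth hypotheses when there are $m$ levels and the solution sets are curved. The standard approach imposes the optimality conditions of each level as constraints on the next. Every level doubles the number of unknowns, so the final system has $2^{m-1}n$ of them, and it contains derivatives of $f_1$ of order $m$. This growth is the subject of recent work by Lee et al.\ \cite{lee}, who propose a smaller optimality system in the setting of games. We know of no earlier method that converges quadratically to the solutions of \eqref{lex}, for general nonlinear data, at a cost subexponential in $m$. Nor do we know of an earlier lower bound on that cost.

Penalization keeps the number of unknowns at $n$, but from three levels on it meets a new difficulty. Take $f_1=y^2$, $f_2=2y(1+x)$ and $f_3=2x^2$. The solution of \eqref{lex} is the origin, yet for every $\sigma>0$ the minimizer of $f_1+\sigma f_2+\sigma^2f_3$ has $x=1$. To avoid this, we let each weight exceed the square of the next, the last weight being large. The penalized function then consists of nested narrow valleys. A step along one valley leaves all the narrower ones, and returning to them recursively again has exponential cost.

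Our contributions are as follows. All concern the smooth problems specified in the standing assumption below.
\begin{enumerate}[label=(\roman*)]
\item We give a locally $R$-quadratically convergent method that uses $2^{O(\sqrt m)}$ evaluations of gradients and Hessians per iteration, independently of $n$ (Theorem~\ref{thm:upper}). For convex objectives, $12m$ evaluations suffice after a start-up phase (Proposition~\ref{prop:convex}).
\item For large $m$, a deterministic method that uses derivatives of fixed order needs, in the worst case and in the long run, $2^{2\sqrt m/5}$ evaluations for each doubling of the number of correct digits (Theorem~\ref{thm:lower}). Hence no reformulation leads to a quadratically convergent method of this kind with polynomial cost per step.
\item If such a method must tolerate errors in the evaluations, then the total number of digits that it reads is exponential in $m$ (Theorem~\ref{thm:noise}).
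\end{enumerate}
The method rests on the following observation. Solving the penalized problem for the first $k$ levels is expensive, but once it is solved, nearby instances of it are cheap. Extrapolating their solutions gives a high-order model of the projection onto $X_k$, and a model of order $2^{O(B)}$ is accurate enough to handle $B$ more levels. The cost therefore satisfies
\[
T(k+B)\le 4\,T(k)+2^{O(B)},
\]
and we take $B\approx\sqrt m$. The lower bound combines two obstructions, one for each term of this recursion.

The method is local, it works in exact real arithmetic, and its constants are large. We present it as a complexity result. It does not allow the nonsmooth term of \cite{bai}, and it asks for more derivatives to exist, although it evaluates only two.

Several ingredients are borrowed. The use of a proximal term weaker than the last objective, and of a residual scaled by the penalty, follows \cite{bai}. Extrapolation of penalized solutions goes back to \cite{fiacco}; see also \cite{dussault}. The lower bound is a resisting-oracle argument \cite{ny}, with polynomial perturbations that vanish at earlier queries as in \cite{bww}. Chains of squares are a standard source of ill-conditioning \cite{sturm}. The dimension count in Lemma~\ref{lem:block} is a quantitative relative of those used to bound the Waring rank of a monomial \cite{rs}.

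\begin{standingassumption}
The functions $f_1,\dots,f_m$ belong to $C^\infty(U)$. There are $\bar x\in X_m$ and $\mu>0$ such that, for $j=1,\dots,m$,
\begin{equation}\label{qg}
f_j(x)-f_j(\bar x)\ge\mu\dist(x,X_j)^2\qquad\text{for all }x\in X_{j-1}\text{ near }\bar x.
\end{equation}
\end{standingassumption}
We then call $(f_1,\dots,f_m)$ a \emph{regular hierarchy}. Since $U$ may be small, local solutions are included. Appending zero objectives preserves regularity and does not change the solution set.

Section~\ref{sec2} fixes the model of computation and recalls some known facts. Section~\ref{sec3} constructs the method and proves its convergence. Section~\ref{sec4} proves the two lower bounds.

\section{Preliminaries}\label{sec2}

We write $\ball_r(x)$ for the open Euclidean ball and $G'$ for the Jacobian of a map $G$. The \emph{$p$-jet} of a function at a point is the list of its partial derivatives of order at most $p$ there.

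\begin{definition}
An \emph{evaluation} of order $p$ at a \emph{query} point $x\in U$ returns the $p$-jets of $f_1,\dots,f_m$ at $x$. It has \emph{error} $\eta$ if each returned number is within $\eta$ of the true one. A \emph{deterministic method} chooses each query, and its output, as an arbitrary function of the earlier answers. A sequence converges \emph{$R$-quadratically} to $x^*$ if $\|x^k-x^*\|\le C\delta^{2^k}$ for some $C>0$ and $\delta\in(0,1)$.
\end{definition}

Quadratic growth forces the minimizers of a smooth function to form a manifold; see \cite{rb}. We include the short argument in the form that we need.

\begin{proposition}\label{prop:flag}
A regular hierarchy admits $C^\infty$ coordinates $u=(u_1,\dots,u_{m+1})$ centered at $\bar x$, with possibly empty blocks $u_j$, such that locally $X_j=\{u_1=0,\dots,u_j=0\}$ and $\partial^2_{u_ju_j}f_j(\bar x)$ is positive definite.
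\end{proposition}
\begin{proof}
Suppose that $u_1,\dots,u_{j-1}$ have been chosen, and let $\phi$ be the restriction of $f_j-f_j(\bar x)$ to $X_{j-1}$. Split the remaining coordinates as $(a,b)$ along the range and the kernel of the Hessian of $\phi$ at $\bar x$. Locally, the equation $\partial_a\phi=0$ defines a graph $a=\alpha(b)$ that contains $X_j$. The function $\phi(\alpha(b),b)$ has zero Hessian at $b=0$, and it vanishes together with its gradient on $X_j$. Thus $\phi(x)=o(\dist(x,X_j)^2)$ as $x\to\bar x$ along the graph. By \eqref{qg}, the graph coincides with $X_j$ near $\bar x$. Take $u_j=a-\alpha(b)$ and keep $b$ as the remaining coordinates.
\end{proof}

It follows that the projection $P$ onto $X_j$ is $C^\infty$ near $\bar x$. We use the following standard facts. The gradient of $\frac12\dist(\cdot,X_j)^2$ at $z$ is $z-P(z)$, so $P$ is itself a gradient. The matrix $P'(z)$ is symmetric, and its range is the tangent space at $P(z)$. For $y\in X_j$, the matrix $P'(y)$ is the orthogonal projector onto the tangent space, and $P(y+\nu)=y$ for small normal vectors $\nu$.

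For the lower bounds we use the cube $\Omega=[-1,1]^n$ and the submultiplicative norm
\[
\|\varphi\|=\sum_{|\alpha|\le q}\frac1{\alpha!}\sup_\Omega|\partial^\alpha\varphi|\qquad\text{on }C^q(\Omega).
\]
The next statement is Kergin interpolation \cite{kergin} with each node repeated $p+1$ times. The uniform bound follows from the integral formula in \cite{mm}.

\begin{proposition}\label{prop:kergin}
Let $q=(p+1)N$. For any $\varphi\in C^q(\Omega)$ and any $N$ points of $\Omega$, there is a polynomial of degree less than $q$ with the same $p$-jets as $\varphi$ at these points and with coefficients bounded by $C\|\varphi\|$. The constant $C$ depends only on $n$ and $q$.
\end{proposition}

\section{A Penalty Newton Method with Local Quadratic Convergence}\label{sec3}

All evaluations in this section have order two. Constants in $O(\cdot)$ estimates of errors may depend on the hierarchy, but not on $\delta$, $\tau$, $\lambda$ or the base point $w$. The counts of evaluations contain only absolute constants.

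\subsection{The Penalized Equation}

For weights $\lambda=(\lambda_1,\dots,\lambda_m)$, put
\[
\Phi_\lambda(z):=z+\sum_{j=1}^m\lambda_j\nabla f_j(z).
\]
The equation $\Phi_\lambda(z)=w$ says that $z$ is a critical point of $\sum_j\lambda_jf_j+\frac12\|\cdot-w\|^2$. For $0<\tau<1$, we call $\lambda$ \emph{$\tau$-separated} if
\[
\lambda_j\ge\lambda_{j+1}^2/\tau\qquad(j=1,\dots,m),\qquad\text{where }\lambda_{m+1}:=1 .
\]
The derivatives of $\Phi_\lambda$ are then very large. Those of its inverse remain bounded.

\begin{proposition}\label{prop:inverse}
Consider a regular hierarchy, and let $P$ be the projection onto $X_m$. There are neighborhoods $V,V'$ of $\bar x$ and $\bar\tau>0$ with the following property. If $\tau\le\bar\tau$, $\lambda$ is $\tau$-separated and $w\in V'$, then $\Phi_\lambda(z)=w$ has exactly one solution $z=Z_\lambda(w)$ in $V$. The map $Z_\lambda$ is smooth, and for every $k\ge0$
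\[
\|Z_\lambda-P\|_{C^k(V')}\le C_k\tau ,
\]
where $C_k$ is independent of $\lambda$ and $\tau$.
\end{proposition}
\begin{proof}
Normalize $f_j(\bar x)=0$ and put $f_{m+1}=\frac12\|\cdot-w\|^2$. We use the coordinates of Proposition~\ref{prop:flag}. Let $\phi_j$ be the restriction of $f_j$ to $X_{j-1}$, a function of $u_{\ge j}=(u_j,\dots,u_{m+1})$. Let $V$ be a product of coordinate balls so small that each $\phi_j$, $j\le m+1$, is uniformly strongly convex in $u_j$ for $w$ near $\bar x$. Call a family of functions \emph{bounded} if its derivatives of each order in $(u,w)$ are bounded independently of $\lambda$ and $\tau$.

We claim that eliminating $u_1,\dots,u_{j-1}$ puts the critical points of $\sum_{i\le m+1}\lambda_if_i$ in $V$ in bijection with those of a function
\begin{equation}\label{eq:elim}
\Psi_j(u_{\ge j};w)=\sum_{i=j}^{m+1}\lambda_if_i(0,u_{\ge j})+\tau E_j(u_{\ge j};w),\qquad E_j\text{ bounded}.
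\end{equation}
For $j=1$, take $E_1=0$. Suppose that \eqref{eq:elim} holds for some $j\le m$. Then
\[
\Psi_j=\lambda_j\phi_j+\lambda_{j+1}\chi=\lambda_j(\phi_j+t\chi),\qquad t:=\lambda_{j+1}/\lambda_j\le\tau,
\]
with $\chi$ bounded. The function $\phi_j$ vanishes to second order on $\{u_j=0\}$. Hence, for small $\bar\tau$ and $0\le t'\le t$, the equation $\partial_{u_j}(\phi_j+t'\chi)=0$ has exactly one solution $u_j$ in the coordinate ball. Implicit differentiation bounds all derivatives of this solution in $(u_{>j},w,t')$, and the solution is zero at $t'=0$. At $t'=t$ it therefore has the form $u_j=t\xi_j(u_{>j};w)$ with $\xi_j$ bounded.

Define $\Psi_{j+1}$ by substituting this solution into $\Psi_j$. It differs from $\Psi_j|_{u_j=0}$ by
\[
\lambda_j\phi_j(t\xi_j,u_{>j})+\lambda_{j+1}\bigl[\chi(t\xi_j,u_{>j})-\chi(0,u_{>j})\bigr].
\]
The two terms are bounded functions multiplied by $\lambda_jt^2$ and by $\lambda_{j+1}t$. Both factors equal $\lambda_{j+1}^2/\lambda_j\le\tau$. This proves \eqref{eq:elim} for $j+1$.

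Finally, $\Psi_{m+1}=\phi_{m+1}+\tau E_{m+1}$, and the minimizer of $\phi_{m+1}$ is $P(w)$. For $w$ near $\bar x$, the same argument shows that $\Psi_{m+1}$ has exactly one critical point, which differs from that minimizer by $\tau$ times a bounded function of $w$. Substituting back into $u_m,\dots,u_1$ completes the proof.
\end{proof}

An evaluation at $z$ gives approximations $\widetilde\Phi$ and $\widetilde J$ of $\Phi_\lambda(z)$ and $\Phi_\lambda'(z)$. The \emph{Newton step} for the equation $\Phi_\lambda(z)=v$ is $z^+=z-\widetilde J^{-1}(\widetilde\Phi-v)$.

\begin{lemma}\label{lem:newton}
In the setting of Proposition~\ref{prop:inverse}, let $v\in V'$ and $e=\|z-Z_\lambda(v)\|$, and let the evaluation have error $\eta$. If $\lambda_1(e+\eta)$ is small enough, then
\[
\|\widetilde J^{-1}-Z_\lambda'(v)\|=O\bigl(\lambda_1(e+\eta)\bigr),\qquad
\|z^+-Z_\lambda(v)\|=O\bigl(\lambda_1(e^2+\eta)\bigr).
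\]
\end{lemma}
\begin{proof}
The matrix $\Phi_\lambda'(Z_\lambda(v))$ has the uniformly bounded inverse $Z_\lambda'(v)$, and $\Phi_\lambda'$ has Lipschitz constant $O(\lambda_1)$. This gives the first estimate. The second follows from $\widetilde\Phi-v=\widetilde J(z-Z_\lambda(v))+O(\lambda_1(e^2+\eta))$.
\end{proof}

\subsection{Two Procedures and a Model of the Projection}

The method is built from two kinds of procedures. Each receives a point $w$ and a number $\delta$, and has access to the hierarchy only through evaluations.

\begin{definition}\label{def:proc}
A procedure for $m$ levels has \emph{cost} $T$ and \emph{exponent} $K$ if it meets its specification on every regular hierarchy with $m$ levels whenever $\dist(w,X_m)=O(\delta)$, using at most $T$ evaluations with errors $O(\delta^K)$. Its queries and its output $z$ must lie within $O(\delta)$ of $w$. The two specifications are:
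\begin{enumerate}[label=(\alph*)]
\item A \emph{certifier} returns $z$ and $\delta^2$-separated weights $\lambda$ with $\lambda_1\le\delta^{-K}$ and $\|\Phi_\lambda(z)-w\|=O(\delta^2)$.
\item A \emph{refiner of gain $L$} returns $z$ with $\dist(z,X_m)=O(\delta^L)$.
\end{enumerate}
\end{definition}

Here and below, such a statement means that for all constants in the hypotheses there are constants in the conclusions, valid for all small $\delta$ and all $w$ in a fixed neighborhood of $\bar x$. Composing procedures shrinks this neighborhood finitely many times.

By Proposition~\ref{prop:inverse}, the output of a certifier satisfies
\begin{equation}\label{eq:close}
z=Z_\lambda(\Phi_\lambda(z))=P(w)+O(\delta^2).
\end{equation}
Let $L$ be a power of two. Applying a certifier $\log_2L$ times in succession, with parameters $\delta,\delta^2,\dots,\delta^{L/2}$, thus gives a refiner of gain $L$, cost $T\log_2L$ and exponent $LK$.

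We start with one level.

\begin{lemma}\label{lem:base}
There is a certifier for one level with cost $5$ and exponent $6$.
\end{lemma}
\begin{proof}
A single weight $\lambda$ is $\lambda^{-1}$-separated. The map $Z_\lambda-P$ vanishes on $X_1$ and has Jacobian $O(1/\lambda)$, so $Z_\lambda(w)=P(w)+O(\delta/\lambda)$.

Start from $w$. For $i=1,2,3,4$, take one Newton step for $\Phi_\lambda(z)=w$ with $\lambda=\delta^{-i/2}$. Suppose that the point before step $i$ is within $O(\delta^{(i+1)/2})$ of $P(w)$, as it is for $i=1$. Then $e=O(\delta^{(i+1)/2})$ and $\lambda e=O(\delta^{1/2})$. By Lemma~\ref{lem:newton}, the next point is within $O(\delta^{(i+2)/2})$ of $Z_\lambda(w)$, and hence of $P(w)$. After four steps we have $\lambda=\delta^{-2}$ and $e=O(\delta^3)$. A fifth step with this weight gives $e=O(\delta^4)$, so the residual is $O(\lambda e)=O(\delta^2)$.
\end{proof}

For the rest of this subsection, consider a regular hierarchy with $k+B$ levels, and let $P$ be the projection onto $X_k$. On a small neighborhood of $\bar x$, define the \emph{reduced hierarchy}
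\begin{equation}\label{eq:reduced}
\widehat f_1:=f_{k+1}\circ P+\tfrac12\dist(\cdot,X_k)^2,\qquad \widehat f_i:=f_{k+i}\circ P\quad(2\le i\le B).
\end{equation}
We have $\widehat f_1(x)-\widehat f_1(\bar x)\ge\mu\dist(P(x),X_{k+1})^2+\frac12\|x-P(x)\|^2$, and $\widehat f_i=f_{k+i}$ on $X_k$. The reduced hierarchy is therefore regular, and near $\bar x$ its solution sets are $X_{k+1},\dots,X_{k+B}$.

The next lemma shows that one approximate solution of the penalized equation allows us to evaluate \eqref{eq:reduced} at a cost that does not depend on $k$.

\begin{lemma}\label{lem:model}
Let $D\ge2$ be an integer. Suppose that we are given $\delta^D$-separated weights $\lambda$ for the first $k$ levels and a point $z_0$ such that $z_0$ and $\Phi_\lambda(z_0)$ are within $O(\delta)$ of $w$. Let $\|v-w\|=O(\delta)$. Using evaluations within $O(\delta)$ of $w$ with errors $O(\lambda_1^{-3D})$, one can compute
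\begin{enumerate}[label=(\roman*)]
\item $P(v)$ and $P'(v)$ with error $O(\delta^D)$, from at most $3D^2$ evaluations;
\item the gradients and Hessians of $\widehat f_1,\dots,\widehat f_B$ at $v$ with error $O(\delta^{D/2})$, from at most $7BD^2$ evaluations.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $w_0$ be the computed value of $\Phi_\lambda(z_0)$. Put $h=\lambda_1^{-2}$ and $v(t)=w_0+t(v-w_0)$. For each $i=0,\dots,D-1$, the point $z_0=Z_\lambda(\Phi_\lambda(z_0))$ is within $O(h)$ of $Z_\lambda(v(ih))$. Apply Newton steps for $\Phi_\lambda(z)=v(ih)$, starting from $z_0$. By Lemma~\ref{lem:newton}, the error after $l\le 2D-1$ steps is $O(\lambda_1^{-2-l})$. After $2D-1$ steps and one more evaluation, we know $Z_\lambda(v(ih))$ and $Z_\lambda'(v(ih))$ with error $O(h^D)$. This takes $2D^2+1\le3D^2$ evaluations in all.

Interpolate these data by polynomials in $t$ of degree less than $D$, and evaluate the polynomials at $t=1$. The errors in the data are amplified by $O(h^{1-D})$, so they contribute $O(h)=O(\delta^D)$. By Proposition~\ref{prop:inverse}, the $D$th derivatives of $Z_\lambda(v(t))$ and $Z'_\lambda(v(t))$ on $[0,1]$ are $O(\|v-w_0\|^D)$. The interpolation remainder is therefore $O(\delta^D)$. Finally, $Z_\lambda$ and $Z_\lambda'$ differ from $P$ and $P'$ by $O(\delta^D)$.

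(ii) The gradient and Hessian of $\frac12\dist(\cdot,X_k)^2$ are $v-P(v)$ and $I-P'(v)$. For $f=f_{k+i}$ and $a=\nabla f(P(v))$, we have $\nabla(f\circ P)(v)=P'(v)a$. Since $P$ is a gradient, its second derivative is a symmetric tensor, and so
\[
\nabla^2(f\circ P)(v)=P'(v)\,\nabla^2f(P(v))\,P'(v)+\frac{P'(v+\beta a)-P'(v)}{\beta}+O(\beta).
\]
Take $\beta=\delta^{D/2}$. We need $B+1$ applications of (i) and one evaluation at the computed value of $P(v)$.
\end{proof}

A certifier for the reduced hierarchy solves the penalized equation of the functions $\widehat f_i$. One more call to a certifier for the first $k$ levels converts its output into a solution of the original penalized equation.

\begin{lemma}\label{lem:glue}
Let $(\widehat z,\widehat\lambda)$ be the output at $(w,\delta)$ of a certifier of exponent $L$ for the reduced hierarchy. Put
\[
y=P(\widehat z),\qquad a=\sum_{i=1}^B\widehat\lambda_i\nabla f_{k+i}(y),\qquad \nu=w-y-a,\qquad \Lambda=\delta^{-2L-2},\qquad \delta'=\delta^{L+2},
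\]
and let $w'=y+\nu/\Lambda+O(\delta'^2)$. Then $\dist(w',X_k)=O(\delta')$. If $(z,\lambda')$ is the output at $(w',\delta')$ of a certifier for the first $k$ levels, then $\lambda=(\Lambda\lambda',\widehat\lambda)$ is $\delta^2$-separated, $z=w+O(\delta)$, and $\Phi_\lambda(z)=w+O(\delta^2)$.
\end{lemma}
\begin{proof}
The points $\widehat z$ and $y$ are within $O(\delta)$ of $w$, and the specification of the certifier reads
\[
\widehat z+\widehat\lambda_1(\widehat z-y)+P'(\widehat z)a=w+O(\delta^2).
\]
Subtract $y$ and apply the tangential projector $\Pi=P'(y)$. Since $\widehat z-y$ is normal, we obtain $P'(\widehat z)a=\Pi(w-y)+O(\delta^2)$. Also $P'(\widehat z)a=P'(\widehat z)\Pi a=\Pi a+O(\delta\|\Pi a\|)$. Hence $\Pi a=O(\delta)$, and then $\Pi\nu=O(\delta^2)$.

We have $\|\nu\|=O(\delta^{-L})$, so $w'=y+O(\delta')$. Since $\delta^2/\Lambda=\delta'^2$, the vector $w'-y$ is normal at $y$ up to $O(\delta'^2)$. Thus $P(w')=y+O(\delta'^2)$, and \eqref{eq:close} gives $z=y+O(\delta'^2)$. It follows that
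\[
\Lambda\sum_{j=1}^k\lambda_j'\nabla f_j(z)=\Lambda\bigl(w'-z+O(\delta'^2)\bigr)=\nu+O(\delta^2),
\qquad
\sum_{i=1}^B\widehat\lambda_i\nabla f_{k+i}(z)=a+O(\delta^2).
\]
Adding these to $z$ gives $\Phi_\lambda(z)=y+\nu+a+O(\delta^2)=w+O(\delta^2)$.

For $j<k$ we have $\lambda_{j+1}^2/\lambda_j\le\Lambda\delta'^2=\delta^2$. For $j=k$ we have $\lambda_{k+1}^2/\lambda_k\le\delta^{-2L}/\Lambda=\delta^2$. The remaining inequalities are those satisfied by $\widehat\lambda$.
\end{proof}

\subsection{Local Quadratic Convergence}

Algorithm~\ref{alg} combines the preceding lemmas to add $B$ levels to a pair of procedures.

\begin{algorithm}[ht]
\caption{Procedures for $k+B$ levels}\label{alg}
\begin{algorithmic}[1]
\Statex \textbf{Input:} $(w,\delta)$. Subscript $k$ refers to the first $k$ levels and subscript $B$ to the reduced hierarchy.
\State $w_1:=\mathrm{Refine}_k(w,\delta)$ and $w_2:=\mathrm{Refine}_k(w_1,\delta^L)$.
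\State $(z_0,\lambda^0):=\mathrm{Certify}_k(w_2,\delta^{L^2})$.
\State From now on, evaluate $P$ and the reduced hierarchy by Lemma~\ref{lem:model}, with $(z_0,\lambda^0)$ and $D=2L^2$.
\If{the call is to $\mathrm{Refine}_{k+B}$}
\State \textbf{return} $\mathrm{Refine}_B(w,\delta)$.
\Else \Comment{the call is to $\mathrm{Certify}_{k+B}$}
\State $(\widehat z,\widehat\lambda):=\mathrm{Certify}_B(w,\delta)$; compute $w'$, $\delta'$ and $\Lambda$ as in Lemma~\ref{lem:glue}.
\State $(z,\lambda'):=\mathrm{Certify}_k(w',\delta')$.
\State \textbf{return} $z$ and $(\Lambda\lambda',\widehat\lambda)$.
\EndIf
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:rec}
Suppose that there is a certifier for $B$ levels that uses only gradients and Hessians and has cost $T$ and exponent $L$, where $L\ge8$ is a power of two. Then for every $s\ge1$ there are a certifier and a refiner of gain $L$ for $sB$ levels that use only gradients and Hessians, have exponent $L^{5s}$, and have cost at most $4^sc$, where
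\[
c:=28BL^4(T\log_2L+1).
\]
\end{proposition}
\begin{proof}
By \eqref{eq:close} there is a refiner for $B$ levels with gain $L$, cost $T\log_2L$ and exponent $L^2$. This settles the case $s=1$, with cost $T_1\le c$. Suppose that both procedures exist for $k=sB$ levels, with cost $T_s$ and exponent $K=L^{5s}$, and apply Algorithm~\ref{alg}.

Since $X_{k+B}\subset X_k$, line 1 gives $\dist(w_2,X_k)=O(\delta^{L^2})$. Line 2 then gives $\delta^D$-separated weights and a point $z_0$ as required in Lemma~\ref{lem:model}. That lemma evaluates the reduced hierarchy with error $O(\delta^{L^2})$, which both procedures for $B$ levels tolerate. So the refiner is correct. Lemma~\ref{lem:model}(i) and one more evaluation give $y+\nu/\Lambda$ with error $O(\delta^D)$, and $D\ge2L+4$. So the certifier is correct by Lemma~\ref{lem:glue}. All queries are within $O(\delta)$ of $w$.

The calls for $k$ levels have parameters at least $\delta^{L^2}$, so they tolerate errors $O(\delta^{L^2K})$. Since $\lambda_1^0\le\delta^{-L^2K}$, Lemma~\ref{lem:model} tolerates errors $O(\delta^{6L^4K})$. The largest weight returned is at most $\delta^{-2L-2-(L+2)K}$. All three exponents are at most $L^5K$.

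There are at most four calls for $k$ levels. The rest of the work is at most that of $T\log_2L+1$ evaluations of the reduced hierarchy, each of which takes $7BD^2=28BL^4$ evaluations. Thus $T_{s+1}\le4T_s+c$, and $T_s\le c(4^s-1)/3$.
\end{proof}

Applying the proposition twice gives the upper bound.

\begin{theorem}\label{thm:upper}
For every $m$ there is a procedure $\mathrm{Refine}$ that uses $2^{O(\sqrt m)}$ evaluations of gradients and Hessians and $2^{O(\sqrt m)}$ exact operations on vectors and $n\times n$ matrices, with absolute constants in the exponents, and has the following property. For every regular hierarchy with $m$ levels there are $\bar\delta,C>0$ such that, if $\|x^0-\bar x\|\le\bar\delta$ and $\dist(x^0,X_m)\le\delta_0\le\bar\delta$ with $\delta_0>0$, then the iteration
\[
x^{k+1}=\mathrm{Refine}(x^k,\delta_k),\qquad \delta_{k+1}=\delta_k^2,
\]
converges to a point $x^*\in X_m$, and $\|x^k-x^*\|\le C\delta_0^{2^k}$ for all $k$. The evaluations at iteration $k$ may have errors $\delta_k^{K}$, for some $K=2^{O(m)}$.
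\end{theorem}
\begin{proof}
Let $b=\lceil\sqrt m\,\rceil$, and append zero objectives to obtain $b^2$ levels. Lemma~\ref{lem:base} and Proposition~\ref{prop:rec}, with $B=1$, $L=8$ and $s=b$, give a certifier for $b$ levels with cost $2^{O(b)}$ and exponent $2^{15b}$. Apply Proposition~\ref{prop:rec} to this certifier, with $B=s=b$ and $L=2^{15b}$. We obtain a refiner for $b^2$ levels with gain $L>2$, cost $2^{O(b)}$ and exponent $2^{75b^2}$. The number of additions, multiplications and inversions obeys the same recursion, with the additive term multiplied by a polynomial in $m$.

For $x^k$ near $\bar x$ and small $\delta_k$, the inequality $\dist(x^k,X_m)\le\delta_k$ implies
\[
\dist(x^{k+1},X_m)\le C_1\delta_k^L\le\delta_{k+1},\qquad \|x^{k+1}-x^k\|\le C_1\delta_k .
\]
Since $\sum_{i\ge k}\delta_i\le2\delta_k$, a small $\bar\delta$ keeps all iterates in the neighborhood where these estimates hold. The sequence converges to a point of $X_m$, and we may take $C=2C_1$.
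\end{proof}

For convex objectives the sets $X_j$ are flat. A first-order model of the projection is then valid everywhere, and the recursion is unnecessary.

\begin{proposition}\label{prop:convex}
In the setting of Theorem~\ref{thm:upper}, suppose that $U$ and $f_1,\dots,f_m$ are convex and that the evaluations are exact. After the first $2m$ iterations, $R$-quadratic convergence to a point of $X_m$ can be maintained with $12m$ evaluations per iteration.
\end{proposition}
\begin{proof}
Each $X_j$ is convex and is a manifold near $\bar x$, so the projection $P_j$ onto it is affine near $\bar x$. We keep points $w_1,\dots,w_m$ with $\dist(w_j,X_j)\le\varepsilon_j:=\delta^{3^{m-j}}$. Initially $w_j=x^{2m}$ and $\delta=\delta_0$.

A sweep treats $j=1,\dots,m$ in turn, starting from $P_0=I$. Suppose that the affine map $P_{j-1}$ is known with error $O(\varepsilon_j^6)$. Then one evaluation gives the gradient and Hessian of $\widehat f_1$ in \eqref{eq:reduced}, for $k=j-1$, with the same error. Apply Lemma~\ref{lem:base} to $\widehat f_1$ at $(w_j,\varepsilon_j)$, and replace $w_j$ by the output, which is within $O(\varepsilon_j^2)$ of $X_j$. By Lemma~\ref{lem:newton} and Proposition~\ref{prop:inverse}, a sixth evaluation gives $P_j'$ with error $O(\varepsilon_j^2)$. So $P_j$ is known with error $O(\varepsilon_j^2)$, which is $O(\varepsilon_{j+1}^6)$ if $j<m$.

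After the sweep we may replace $\delta$ by $\delta^{3/2}$. Each point has moved by $O(\delta)$, and two sweeps more than square $\delta$. Convergence follows as in Theorem~\ref{thm:upper}.
\end{proof}

\section{Lower Bounds}\label{sec4}

We now fix the order $p\ge1$ of the evaluations. Constants in this section depend only on $m$ and $p$. In particular, they do not depend on the positions of the queries, which may be clustered at arbitrarily small scales.

\paragraph{A family of hierarchies.}
Given integers $B\ge1$ and $s\ge2$, put $j_i=1+(i-1)(B+1)$ for $i=1,\dots,s$, and $\ell=j_s$. The variable is
\[
z=(x_0,\dots,x_\ell,y_1,\dots,y_s)\in U=(-1,1)^n,\qquad n=\ell+1+s .
\]
An instance is a list $\theta=(A_1,\dots,A_\ell,v_1,\dots,v_s)$ of functions in $C^q(\Omega)$, where $q\ge\max\{p,3\}$. Starting from $h_{\ell+1}=0$, define for $j=\ell,\dots,1$
\begin{equation}\label{eq:chain}
u_j=x_j-h_{j+1},\qquad
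g_j=\begin{cases}u_j^2+v_i^2&\text{if }j=j_i,\\ u_j^2&\text{otherwise,}\end{cases}\qquad h_j=A_jg_j .
\end{equation}
With $u_0=x_0-h_1$, the objectives are
\begin{equation}\label{eq:hard}
f_1=u_0^2,\qquad f_{j+1}=x_{j-1}\quad(j=1,\dots,\ell).
\end{equation}
The answer to a query is determined by the $p$-jet of $h_1$ there.

Let $\theta^0$ be the instance with $A_j=1$ and $v_i=y_i$. The norm of a list is the sum of the norms of its entries, and $\theta$ is \emph{admissible} if $\|\theta-\theta^0\|\le1/4$.

\begin{lemma}\label{lem:family}
For admissible $\theta$, the hierarchy \eqref{eq:hard} has a unique solution $z^*(\theta)$. Each $v_i$ is $2$-Lipschitz and vanishes at $z^*(\theta)$. We have $z^*(\theta^0)=0$ and $\|z^*(\theta)-z^*(\theta')\|\le2\|\theta-\theta'\|$. If $\theta$ is $C^\infty$, the hierarchy is regular.
\end{lemma}
\begin{proof}
The map $y\mapsto y-v(0,y)$ is a contraction with factor $1/4$, and its values have norm at most $1/4$. Its fixed point $y^*$ defines $z^*=(0,y^*)$, which satisfies the stated estimate and is the only common zero of all the $u_j$ and $v_i$.

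We have $X_1=\{u_0=0\}$. If $u_{j-1}=0$ on $X_j$ and $z^*\in X_j$, then $f_{j+1}=A_jg_j$ on $X_j$, so $X_{j+1}=X_j\cap\{g_j=0\}$ and $z^*\in X_{j+1}$. By induction, $X_{\ell+1}=\{z^*\}$. Each $h_j$ vanishes to second order at $z^*$, so $(u,v)$ is a coordinate system there. In these coordinates, \eqref{qg} follows from $A_j\ge3/4$.
\end{proof}

The functions $A_j$ serve to conceal changes of the functions $v_i$. Informally, a method that makes far fewer than $2^B$ queries can locate $\{v_i=0\}$ only after locating $\{v_{i-1}=0\}$ to many more digits. That takes at least two rounds of improvement, and each round requires its own queries for $v_{i-2}$. The number of queries thus doubles with each index $i$.

\subsection{Auxiliary Results}

The first lemma treats the $B$ steps of \eqref{eq:chain} that lie between two consecutive indices $j_i$. It will be applied to an algebra of jets at the queries.

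\begin{lemma}\label{lem:block}
Given $B$, $d$ and $C_0$, there is $\varepsilon_0>0$ with the following property. Let $\mathcal R$ be a real commutative unital normed algebra of dimension at most $d$. Let $x_1,\dots,x_B,h\in\mathcal R$ have norms at most $C_0$, and let $\|A_j-1\|\le1/4$. Define
\[
H(h,A):=h_1,\qquad\text{where}\quad h_{B+1}=h,\quad u_j=x_j-h_{j+1},\quad h_j=A_ju_j^2 .
\]
If $\|\Delta\|\le\varepsilon\le\varepsilon_0$, there are $\widetilde A_j\in A_j+\Delta\mathcal R$ with $\|\widetilde A_j-A_j\|\le\varepsilon^{1/2}$ and
\[
\|H(h+\Delta,\widetilde A)-H(h,A)\|\le\varepsilon^{2^B/(4d)} .
\]
The difference on the left belongs to $\Delta\mathcal R$.
\end{lemma}
\begin{proof}
In this proof, $C$ depends only on $B$, $d$ and $C_0$. Assume that $\varepsilon>0$, and put $\gamma=\varepsilon^{2^B/(4d)}$. We first solve the linearized problem at any $(h,A)$ with $\|h\|\le C_0+1$ and $\|A_j-1\|\le1/2$.

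For $S\subset\{1,\dots,B\}$, let $u^S=\prod_{j\in S}u_j$. Order the subsets by declaring $T\succ S$ if the least element of their symmetric difference lies in $T$. Choose a Euclidean norm $|\cdot|$ on $\mathcal R$ within a factor $d$ of the given norm. On $\R^{2^B}$, with basis $(e_S)$, consider the quadratic form
\[
\mathcal E(c)=\sum_Sc_S^2+\gamma^{-2}\Bigl|\sum_Sc_Su^S\Bigr|^2 .
\]
The second term has rank at most $d$, so $\det\mathcal E\le C\gamma^{-2d}$. Gram--Schmidt orthogonalization gives
\[
\det\mathcal E=\prod_S\ \min\bigl\{\mathcal E(c):c\in e_S+\operatorname{span}\{e_T:T\succ S\}\bigr\}.
\]
One of the $2^B$ factors is thus at most $C\gamma^{-2d/2^B}=C\varepsilon^{-1/2}$. For this $S$ we obtain
\[
\pi=u^S+\sum_{T\succ S}c_Tu^T,\qquad |c_T|\le C\varepsilon^{-1/4},\qquad\|\pi\|\le C\gamma\varepsilon^{-1/4}.
\]
Let $S^c$ be the complement of $S$. If $T\succ S$ and $j$ is the least element of their symmetric difference, then the monomial $u^Tu^{S^c}$ is divisible by $u_1\cdots u_{j-1}u_j^2$. Hence
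\begin{equation}\label{eq:relation}
\pi u^{S^c}=u_1\cdots u_B+\sum_{j=1}^Bu_1\cdots u_{j-1}u_j^2\,b_j,\qquad \|b_j\|\le C\varepsilon^{-1/4}.
\end{equation}

Put $\beta_j=\prod_{i\le j}(-2A_i)$, with $\beta_0=1$. The derivative of $H$ in the direction $(\dot h,\dot A)$ is
\[
\beta_B\,u_1\cdots u_B\,\dot h+\sum_{j=1}^B\beta_{j-1}\,u_1\cdots u_{j-1}u_j^2\,\dot A_j .
\]
Choose $\dot h=\Delta$ and $\dot A_j=\Delta\, b_j\prod_{i\ge j}(-2A_i)$. Then $\|\dot A_j\|\le C\varepsilon^{3/4}$. By \eqref{eq:relation}, the derivative equals $\beta_B\Delta\pi u^{S^c}$, which has norm at most $C\varepsilon^{3/4}\gamma$.

Now take $J$ steps of size $1/J$, choosing the direction afresh at each step. For small $\varepsilon_0$, all points remain in the region considered above. In total, $h$ changes by $\Delta$, each $A_j$ changes by an element of $\Delta\mathcal R$ of norm at most $C\varepsilon^{3/4}$, and the polynomial map $H$ changes by at most $C\varepsilon^{3/4}\gamma+C/J$. Both bounds follow for small $\varepsilon_0$ and large $J$. The last assertion holds because the old and new arguments of $H$ agree modulo the ideal $\Delta\mathcal R$.
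\end{proof}

We now fix the parameters of the family:
\begin{equation}\label{eq:param}
\begin{gathered}
s=\lfloor\sqrt{m/5}\rfloor,\qquad B=5s,\qquad N=2^{s-2},\qquad q=(p+1)N,\\
Q=10q,\qquad M=10Q^3,\qquad d=N\tbinom{n+p}{p}.
\end{gathered}
\end{equation}
Then $\ell+1\le n=5s^2-3s+1\le m$, and we append zero objectives to reach $m$ levels. The product $dM$ is at most $2^{4s}$ times a polynomial in $s$. So for large $m$ we have $q\ge3$ and
\begin{equation}\label{eq:room}
2^B\ge8dM .
\end{equation}
Fix a smooth function $\chi$ with compact support in $\ball_1(0)$, with $0\le\chi\le1$ and $\chi(0)=1$. The next lemma says when a local change of $v_i$ can be concealed exactly.

\begin{lemma}\label{lem:hide}
The following holds for all sufficiently small $r>0$. Let $\theta$ be admissible, let $1\le i\le s$ and $z\in U$, and let $Z\subset U$ be a finite set with at most $N$ points in $\ball_{2r}(z)$. Put $r_l=r^{M^{i-l}}$, and suppose that
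\begin{equation}\label{eq:far}
\text{for each }z'\in Z\cap\ball_r(z)\text{ there is }l\le i\text{ with }|v_l(z')|\ge r_l/2 .
\end{equation}
Add $\alpha\chi((\cdot-z)/r)$ to $v_i$, where $|\alpha|\le r^Q$. Then the functions $A_j$ can be changed so that $h_1$ has its original $p$-jets on $Z$. The total change of $\theta$ is supported in $\ball_{2r}(z)$ and has norm at most $r$.
\end{lemma}
\begin{proof}
The change of $v_i$ has norm $O(r^{9q})$, so we may assume that $Z\cap\ball_{2r}(z)$ is nonempty. Let $\mathcal R$ be the quotient of $C^q(\Omega)$ by the ideal of functions with zero $p$-jets on this set, with the quotient norm. Its dimension is at most $d$. By the \emph{support} of an element of $\mathcal R$ we mean the set of points at which its jet is nonzero. Define
\[
Z_l=\{z'\in Z\cap\ball_r(z):|v_{l'}(z')|<r_{l'}/2\text{ for all }l'\text{ with } l<l'\le i\}.
\]
We choose the changes of the $A_j$ in $\mathcal R$, in decreasing order of $j$. We claim, for $l=i,\dots,1$, that the resulting change $\Delta_l$ of $g_{j_l}$ has norm $O(r_l^{9q})$ and support in $Z_l$. This holds for $l=i$, with $A_j$ left unchanged for $j>j_i$.

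Suppose that it holds for $l$, and write $g$ and $A$ for the original $g_{j_l}$ and $A_{j_l}$. Put $\kappa=r_l^2/8$ and $\omega=\kappa^{-1}\omega_0(g/\kappa)$, where $\omega_0$ is a fixed smooth function with $\omega_0(t)=1/t$ for $t\ge1$. Then $\omega=1/g$ where $g>\kappa$, and $\|\omega\|=O(r_l^{-2q-2})$. Replace $A$ by
\[
\widetilde A=A(1+\omega\Delta_l)^{-1}.
\]
At a point with $|v_l|\ge r_l/2$ we have $g>\kappa$, so the jets of $\widetilde A(g+\Delta_l)$ and $Ag$ agree. They also agree outside the support of $\Delta_l$. The change of $h_{j_l}$ therefore has support in $Z_{l-1}$. This change and the change of $A$ have norms $O(r_l^{7q-2})$, which is at most $r_l^{6q}$ for small $r$.

If $l>1$, apply Lemma~\ref{lem:block} with $\varepsilon=r_l^{6q}$ to the $B$ indices strictly between $j_{l-1}$ and $j_l$. The corresponding $A_j$ change by at most $r_l^{3q}$. The change of $h_{j_{l-1}+1}$ has support in $Z_{l-1}$, and by \eqref{eq:room} its norm is at most $r_l^{12qM}=r_{l-1}^{12q}$. This proves the claim for $l-1$. If $l=1$, the change of $h_1$ has support in $Z_0$, which is empty by \eqref{eq:far}.

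The changes of the $A_j$ have norms at most $r^{3q}$ in $\mathcal R$ and supports in $\ball_r(z)$. Lift each to a function of norm at most $2r^{3q}$. Multiply it by a cutoff of norm $O(r^{-q})$ that equals one on $\ball_r(z)$ and has compact support in $\ball_{2r}(z)$. This does not alter its class in $\mathcal R$, and the product has zero jets at the other points of $Z$. The total change of $\theta$ has norm $O(r^{2q})\le r$.
\end{proof}

We can now keep $N$ consecutive queries away from the solution.

\begin{proposition}\label{prop:epoch}
The following holds for all sufficiently small $\rho>0$ and all $0<\delta\le\rho^2$. Suppose that $\|\theta-\theta^0\|\le1/8$, that all past answers agree with $\theta$, and that no past query lies in $\ball_\rho(z^*)$, where $z^*=z^*(\theta)$. Then the next $N$ queries $z_1,\dots,z_N$ can be answered, one at a time, so that all answers agree with an instance $\widetilde\theta$ with these properties:
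\begin{enumerate}[label=(\roman*)]
\item $\widetilde\theta-\theta$ is supported in $\ball_{3\rho/4}(z^*)$ and has norm at most $sN\delta$;
\item for each $t$, either $\|z_t-z^*\|\ge\rho/3$ or $|\widetilde v_s(z_t)|\ge10^{-N}\delta^Q/2$.
\end{enumerate}
\end{proposition}
\begin{proof}
We keep a current instance and may modify it when $z_t$ arrives. We then answer according to that instance and record the numbers $\nu_i(t)=|v_i(z_t)|$. The \emph{scales} are the numbers $r=\delta^{(3Q)^k}$ with $k=0,1,2,\dots$. We call the query $z_t$
\begin{itemize}
\item \emph{inner} if $\|z_t-z^*\|\le\rho/2-t\delta$;
\item \emph{$(i,r)$-low} if $\nu_i(t)<10^{-t}r^Q$;
\item an \emph{$(i,r)$-witness} if $\nu_l(t)\le r^{M^{i-l}}$ for all $l\le i$.
\end{itemize}
An earlier query within distance $\delta$ of an inner query is inner.

\emph{The strategy.} If $z_t$ is not inner, we change nothing. Otherwise we treat $i=1,\dots,s$ in turn. Call a scale $r$ \emph{free} if none of $z_1,\dots,z_{t-1}$ in $\ball_r(z_t)$ is $(i,r)$-low or an $(i,r)$-witness. If a free scale exists, take the largest one and apply Lemma~\ref{lem:hide} at $z_t$. Here $Z$ is the set of all earlier queries and $\alpha=\pm10^{-t}r^Q$, with the sign chosen so that $\alpha v_i(z_t)\ge0$.

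Such a modification affects $v_i(z_{t'})$, for $t'<t$, only if $z_{t'}\in\ball_r(z_t)$. That query is not $(i,r)$-low, so the change is at most $10^{t'-t}\nu_i(t')$. Summing over $t$, we see that at all later times
\begin{equation}\label{eq:stable}
\nu_i(t')/2\le|v_i(z_{t'})|\le2\nu_i(t').
\end{equation}
Hence the absence of witnesses implies \eqref{eq:far}. The ball $\ball_{2r}(z_t)$ lies in $\ball_{3\rho/4}(z^*)$, so it contains fewer than $N$ earlier queries. There are at most $sN$ modifications, each of norm at most $\delta$, so the instance remains admissible. Every application of the lemma is thus legitimate, all answers are preserved, and (i) holds.

\emph{Every low inner query has a witness.} Suppose that an inner query $z_t$ is $(i,r)$-low for a scale $r$. Then $r$ was not free, since otherwise the strategy would have made $\nu_i(t)\ge10^{-t}r^Q$. So an earlier inner query within distance $r$ is $(i,r)$-low or an $(i,r)$-witness. If it is low, we repeat the argument. The time index decreases at each repetition, so we reach an inner $(i,r)$-witness $z_{t'}$ that is not $(i,r)$-low. By \eqref{eq:stable},
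\begin{equation}\label{eq:witness}
\|z_{t'}-z_t\|\le Nr,\qquad 10^{-N}r^Q/2\le|\widetilde v_i(z_{t'})|\le2r .
\end{equation}

\emph{Counting.} We prove the following by induction on $i$. If an inner query $z_t$ is $(i,r)$-low, then at least $2^{i-1}$ of the points $z_1,\dots,z_N$ lie within $2Nr$ of $z_t$ and satisfy
\begin{equation}\label{eq:window}
r^{2Q}\le|\widetilde v_i|\le3r .
\end{equation}
For $i=1$, this follows from \eqref{eq:witness}. Let $i>1$. The witness $z_{t'}$ has $\nu_{i-1}(t')\le r^M=r^{10Q^3}$. It is therefore low for the index $i-1$ at both of the scales $r'=r^{3Q}$ and $r''=r^{9Q^2}$. The induction hypothesis gives two families of $2^{i-2}$ points, all within $2Nr'$ of $z_{t'}$. On the first family $|\widetilde v_{i-1}|\ge(r')^{2Q}$, and on the second $|\widetilde v_{i-1}|\le3r''=3(r')^{3Q}$. So the families are disjoint. Their points lie within $Nr+2Nr'\le2Nr$ of $z_t$. At these points, $\widetilde v_i$ differs from $\widetilde v_i(z_{t'})$ by at most $4Nr^{3Q}$, so \eqref{eq:witness} implies \eqref{eq:window} for small $r$. This completes the induction.

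Since $N<2^{s-1}$, no inner query is $(s,\delta)$-low. Together with \eqref{eq:stable} and $\rho/2-N\delta\ge\rho/3$, this proves (ii).
\end{proof}

\subsection{Exact Evaluations}

We repeat Proposition~\ref{prop:epoch} indefinitely. After each round we replace the modifications by polynomials with the same jets at the queries, which makes the final instance analytic.

\begin{theorem}\label{thm:lower}
Fix $p\ge1$. For every sufficiently large $m$ there are $n\le m$, a polynomial $f^\circ$ and linear functions $f_2,\dots,f_m$ on $U=(-1,1)^n$ with the following property. Consider any deterministic method that uses exact evaluations of order $p$, and let $\varepsilon>0$. Then there is a real-analytic function $f_1$, within $\varepsilon$ of $f^\circ$ on the complex polydisc of radius $2$, such that $(f_1,\dots,f_m)$ is a regular hierarchy with a unique solution $z^*$, $\|z^*\|\le\varepsilon$, and the queries $z_1,z_2,\dots$ of the method satisfy
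\begin{equation}\label{eq:lower}
\|z_t-z^*\|\ge\exp\bigl(-C\,2^{t/N_m}\bigr)\quad\text{for all }t,\qquad N_m:=2^{2\sqrt m/5}.
\end{equation}
The constant $C$ depends only on $m$, $p$ and $\varepsilon$. In particular, if the method uses at most $T$ evaluations per iteration and its iterates converge $R$-quadratically to $z^*$, then $T\ge N_m-1$.
\end{theorem}
\begin{proof}
Use the parameters \eqref{eq:param}, and let $f^\circ$ be the first objective of $\theta^0$. Put $\Gamma=14q^2Q$. Choose a small $\rho_1>0$, and let $\rho_{e+1}=\rho_e^\Gamma$. Divide the queries into rounds $e=1,2,\dots$ of $N$ queries each. We construct polynomial instances $\theta_e$, with $\theta_1=\theta^0$ and solutions $z_e^*$, such that
\begin{enumerate}[label=(\alph*)]
\item the answers in rounds $1,\dots,e$ agree with $\theta_{e+1}$;
\item $\theta_{e+1}-\theta_e$ is at most $\rho_e^2$, both in norm and uniformly on the polydisc;
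\item each query of round $e$ is at distance at least $2\rho_{e+1}$ from $z^*_{e+1}$.
\end{enumerate}
By (b) and Lemma~\ref{lem:family}, the solution moves by at most $4\rho_{e+1}^2$ in total after round $e$. The queries of round $e$ therefore stay at distance at least $\rho_{e+1}$ from all later solutions.

Suppose that $\theta_e$ has been constructed, and write $\rho=\rho_e$. No earlier query lies in $\ball_\rho(z_e^*)$. Answer round $e$ by Proposition~\ref{prop:epoch} with $\delta=\rho^{13q^2}$, and let $\Delta=\widetilde\theta-\theta_e$. Define
\[
W(z)=\prod_{t\le(e-1)N}\|z-z_t\|^{2p}.
\]
This polynomial has zero $p$-jet at each query of the earlier rounds. Its norm and its supremum on the polydisc are at most $C^e$, which is at most $1/\rho$ if $\rho_1$ is small. On $\ball_{3\rho/4}(z_e^*)$, the distance to a query of round $e'<e$ is at least $\rho_{e'+1}/4\ge\rho_{e'+1}^2$. Since $\prod_{e'\le e}\rho_{e'}\ge\rho^2$, we have $W\ge\rho^{8pN}\ge\rho^{8q}$ on this ball, which contains the support of $\Delta$. Extending $\Delta/W$ by zero, we obtain
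\[
\|\Delta/W\|\le C\|\Delta\|\rho^{-(8q+1)(q+1)}\le C\delta\rho^{-12q^2}=C\rho^{q^2}.
\]

Apply Proposition~\ref{prop:kergin} to each entry of $\Delta/W$ at the queries of round $e$, and call the resulting list of polynomials $\pi$. Put $\theta_{e+1}=\theta_e+W\pi$. The lists $W\pi$ and $\Delta$ have the same $p$-jets at all queries so far, which gives (a). Both sizes in (b) are at most $C\rho^{q^2-1}\le\rho^2$. For a query $z_t$ of round $e$, Proposition~\ref{prop:epoch}(ii) and Lemma~\ref{lem:family} give
\[
\|z_t-z^*_{e+1}\|\ge\min\bigl\{\rho/3-2\rho^2,\ 10^{-N}\delta^Q/4\bigr\}\ge2\rho^\Gamma .
\]
This is (c).

By (b), the instances $\theta_e$ converge to an admissible real-analytic instance, with which all answers agree. Its hierarchy is regular by Lemma~\ref{lem:family}, and the requirements involving $\varepsilon$ hold for small $\rho_1$. The query $z_t$ belongs to round $e=\lceil t/N\rceil$, so
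\[
\|z_t-z^*\|\ge\rho_1^{\Gamma^e}\ge\exp\bigl(-\Gamma\ln(1/\rho_1)\,\Gamma^{t/N}\bigr).
\]
For large $m$ we have $\log_2\Gamma\le4s$. Since $1/\sqrt5>2/5$, we also have $N/(4s)\ge N_m$. This proves \eqref{eq:lower}.

For the last assertion, let the method also query each of its iterates that lies in $U$. Iterate $k$ is then among the first $k(T+1)+1$ queries. An error bound of the form $C'\delta^{2^k}$ with $\delta<1$ is compatible with \eqref{eq:lower} only if $T+1\ge N_m$.
\end{proof}

The hard instances are arbitrarily close to one fixed polynomial hierarchy, and their solutions are arbitrarily close to the origin. The bound is therefore not caused by a poor starting point.

\subsection{Inexact Evaluations}

The method of Theorem~\ref{thm:upper} needs evaluations with $2^{O(m)}$ times as many digits as its iterates. Our last result shows that every deterministic method with a subexponential number of evaluations needs an exponential factor of this kind.

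\begin{theorem}\label{thm:noise}
Let $m\ge2$ and $p\ge1$. There are $\bar\varepsilon>0$ and a compact family of regular polynomial hierarchies with $m$ levels on $(-1,1)^m$, each with a unique solution, with the following property. Let $0<\varepsilon\le\bar\varepsilon$ and $\eta>0$. Suppose that a deterministic method makes at most $N\ge1$ evaluations of order $p$ and returns a point within $\varepsilon$ of the solution, for every hierarchy in the family and all errors of size at most $\eta$. Then
\[
N\log\frac1\eta\ \ge\ 2^{m-4}\binom{m+p}{p}^{-1}\log\frac1\varepsilon .
\]
\end{theorem}
\begin{proof}
Use \eqref{eq:chain} and \eqref{eq:hard} with $\ell=m-1$, with $g_j=u_j^2$ for all $j$, without the variables $y_i$, and with $h_{\ell+1}$ equal to a constant $a\in[0,1/2]$. Put $q=(p+1)2^m$, and let the $A_j$ range over the polynomials of degree less than $q$ with $\|A_j-1\|\le1/4$. As in Lemma~\ref{lem:family}, each such hierarchy is regular, and its solution is $(0,\dots,0,a)$.

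Run the method with exact answers on the instance $a=0$, $A_j=1$. Its output cannot also be correct for an instance with $a=3\varepsilon$. So for every such instance, some true answer differs by more than $\eta$ from the answer given. Keeping $A_j=1$ shows that $\eta\le C\varepsilon$. For small $\bar\varepsilon$, this proves the theorem when $N>2^m$.

Let $N\le2^m$ and $d=N\binom{m+p}{p}$. Apply Lemma~\ref{lem:block} with $B=m-1$ and $\Delta=3\varepsilon$ in the quotient of $C^q(\Omega)$ by the functions with zero $p$-jets at the queries. By Proposition~\ref{prop:kergin}, the resulting changes of the $A_j$ lift to polynomials of degree less than $q$ and norm $O(\varepsilon^{1/2})$. This gives an instance of the family with $a=3\varepsilon$ whose true answers differ from those given by at most $C(3\varepsilon)^{2^{m-3}/d}$. Hence
\[
\log\frac1\eta\ge\frac{2^{m-3}}d\log\frac1{3\varepsilon}-\log C .
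\]
Only finitely many values of $d$ occur, so the assertion follows for small $\bar\varepsilon$.
\end{proof}

\end{document}
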